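# Off-policy Evaluation under Factored Dynamics with Shared Noise: A Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factored MDP, a new policy can be evaluated from logs that cover it only a few variables at a time. This guarantee assumes that the variables draw their noise independently. What happens if neighboring variables share hidden noise? We show that the answer depends on one number, $b\theta^2$, where $b$ is the branching number of the sharing pattern and $\theta$ measures how much signal survives each variable's private noise. If $b\theta^2<1$, polynomially many trajectories suffice, even when the structure is unknown and all variables are linked. If $b\theta^2=1$, no polynomial suffices. If $b\theta^2>1$, a problem with $D$ variables and horizon $T$ can require $\exp(\Omega(\min\{T,\sqrt D\}))$ samples, even with known structure and a uniformly random behavior policy.

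## 1. Introduction

Off-policy evaluation estimates the value of a *target policy* from trajectories collected by a *behavior policy*. In a large state space the two policies may rarely visit the same states. Hallak et al. (2015) observed that this need not matter in a factored MDP (FMDP). Their error bound for G-SCOPE compares the policies only on the parents of each variable. Local coverage is enough because the next state is a product of local pieces, which can be learned separately and recombined.

The product form is a strong requirement. Consider an advertiser who tracks the interests of many users. An unrecorded conversation changes the interests of two friends together, and each friend has other conversations. Every effect is local, yet shared causes link the whole population. The same happens when a true FMDP is logged at every second step, since each unrecorded variable becomes a hidden common cause of its children. Hallak et al. themselves note that they could not check the product form in their Space Invaders experiment.

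We ask whether local coverage still suffices when noise is shared locally. The difficulty is that shared noise can hide information from every small set of variables while leaving it visible in the joint distribution. Private noise destroys such information, and we find the exact point at which it prevails.

Our contributions are:

- an estimator with polynomial sample complexity whenever $b\theta^2<1$, for unknown parents, unknown sharing pattern and arbitrary hidden variables;
- an inequality that bounds the distance between two such models by their low-order moments;
- lower bounds showing that the condition $b\theta^2<1$ is exact for every $b\ge2$.

Section 2 gives the setting and earlier work. Section 3 describes the estimator, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2. Background

We consider MDPs with states $X\in\{\pm1\}^D$, $A$ actions and horizon $T$. The initial distribution and the reward $R(x,a)\in[0,1]$ are known, and the transition kernel $P$ is not. The value of a policy is $\nu^\pi=\mathbb E^\pi\sum_{t=0}^{T-1}R(X_t,a_t)$.

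### 2.1 Off-Policy Evaluation

The data are $H$ independent trajectories of a behavior policy $\pi_b$, each with $T$ transitions. We seek an estimate with $|\hat\nu^\pi-\nu^\pi|\le\epsilon T$.

Let $d^\pi$ be the law of $(X_t,a_t)$ under $\pi$ at a uniformly random time $t<T$. A *cell* $(B,v,a)$, with $B\subseteq[D]$, is the event that $X(B)=v$ and the action is $a$.

### 2.2 Factored MDPs with Shared Noise

**Definition 1.** In a *shared-noise FMDP*, independent hidden *sources* $U_1,U_2,\dots$ are drawn afresh at every step from arbitrary fixed distributions. Variable $i$ has parents $\Phi_i\subseteq[D]$, with $|\Phi_i|\le m$, and reads a set $N_i$ of sources. Given the state $X$, the action $a$ and the sources, the coordinates of the next state $Y$ are independent, with means
$$\mathbb E[Y(i)\mid X,a,U]=f_i\big(X(\Phi_i),a,U(N_i)\big).$$

If every $N_i$ is empty, this is an ordinary binary FMDP. For $C\subseteq[D]$, define the moment
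$$\mu_C(x,a)=\mathbb E\Big[\prod_{i\in C}Y(i)\,\Big|\,X=x,a\Big].$$
It depends on at most $m|C|$ coordinates of $x$.

### 2.3 Previous Work

The standard guarantees for FMDPs assume product transitions, both online (Kearns & Koller, 1999; Strehl et al., 2007) and offline (Hallak et al., 2015; Uehara & Sun, 2021). Lu et al. (2024) allow approximate factorization, at the price of an error term that does not shrink with more data.

In causal inference, variables linked through hidden causes form a *confounded component*. Acharya et al. (2018) and Bhattacharyya et al. (2021) learn interventional distributions with bounds exponential in the size of the largest component. The former also prove that such dependence is necessary in general. Our upper bound is polynomial even when one component contains all $D$ variables.

Our tools come from information percolation (Evans & Schulman, 1999; Polyanskiy & Wu, 2017, 2018; Abbe & Boix-Adserà, 2020). There, the condition $b\theta^2<1$ of Kesten & Stigum (1966) shows that hidden variables *cannot* be recovered. We use it to show that a model *can* be learned. Lemma 1 is due to Polyanskiy & Wu (2017), and the use of symmetrized divergence in Lemma 2 follows Daskalakis et al. (2018).

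The lower bound stores a bit in the long cycles of a graph, as topological codes do (Dennis et al., 2002). Hiding information behind local random masks is also the idea of randomized encodings (Applebaum et al., 2006). We read the bit by averaging over paths, as in Abbe et al. (2017) and Mossel et al. (2018), and we use random wiring in the manner of von Neumann (1956). To our knowledge, neither side of the threshold was known for off-policy evaluation.

## 3. Algorithm

G-SCOPE fits the conditional distribution of one variable at a time. We fit products of up to $s$ variables, where $s$ is logarithmic in $DT/\epsilon$. Let $\mathcal M$ be the class of shared-noise FMDPs that satisfy Assumptions 1 and 2 below.

> **Algorithm 1** (input: $H$ trajectories, size $s$, tolerance $\tau$)
>
> 1. From each trajectory $h$, draw one transition $(X_h,a_h,Y_h)$ uniformly at random.
> 2. For a model with moments $\mu'$, a set $|C|\le s$ and a cell with $|B|\le2ms$, define the residual
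> $$\frac1H\sum_{h=1}^H\mathbf 1\{X_h(B)=v,\,a_h=a\}\Big(\prod_{i\in C}Y_h(i)-\mu'_C(X_h,a_h)\Big).$$
> 3. Return any $\hat M\in\mathcal M$ whose residuals all lie in $[-\tau,\tau]$, or an arbitrary model if there is none.

The estimate $\hat\nu^\pi$ is the value of $\pi$ in $\hat M$. The fit uses neither policy, and it need not recover the parents or the sources.

## 4. Analysis

Let $\deg(u)$ be the number of variables that read source $u$. Fix an integer $b\ge1$, and fix $\theta\in(0,1]$ and $\psi\ge1$.

**Assumption 1 (Bounded branching).** Every source has $\deg(u)\le b+1$. For every $i$ and every $u\in N_i$,
$$\sum_{u'\in N_i\setminus\{u\}}(\deg(u')-1)\le b.$$

A variable reached through one source thus leads to at most $b$ further variables. For example, the sources may be the vertices, and the variables the edges, of a graph of degree at most $b+1$.

**Assumption 2 (Private noise).** If $N_i\neq\emptyset$, then $|f_i|\le\theta$.

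Equivalently, a variable that reads a source is flipped independently with probability $(1-\theta)/2$ after it is generated. The other variables are unrestricted and may be deterministic.

**Assumption 3 (Local coverage).** Every cell satisfies $d^\pi(B,v,a)\le\psi^{|B|+1}d^{\pi_b}(B,v,a)$.

For $B=\Phi_i$ this bounds the coefficient $\psi_i$ of Hallak et al. On whole states it permits a mismatch exponential in $D$.

Assumption 3 can hold automatically. Suppose that $|f_i|\le\theta<1$ for all $i$ and that $\pi_b(a\mid x)\ge\alpha$. After the first step, each cell has probability at least $\alpha((1-\theta)/2)^{|B|}$. Every target policy is then covered, with $\psi=\max\{1/\alpha,\,2/(1-\theta)\}$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $b\theta^2<1$. Let $\epsilon,\delta\in(0,1)$. There are choices of $s$, $\tau$ and*
$$H=O\Big(A^2\Big(\frac{DT}{\epsilon}\Big)^{c}\ln\frac{2A}\delta\Big),\qquad c=O\Big(\frac{m\ln(2\psi)+\ln(2b)}{(1-b\theta^2)^2}\Big),$$
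*such that, with probability at least $1-\delta$, Algorithm 1 gives $|\hat\nu^\pi-\nu^\pi|\le\epsilon T$ for all policies $\pi$ satisfying Assumption 3. The constant in $H$ depends only on $m,b,\theta,\psi$, and the constant in $c$ is absolute.*

Call an estimator *$\epsilon$-accurate* if its error is at most $\epsilon T$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3.

**Theorem 2.** *Let $b\ge2$, $m=A=2$ and $\psi=16b$.*

1. *If $b\theta^2>1$, there is $c>0$ such that, for all large $D$ and $T$, every $\frac18$-accurate estimator needs $HT\ge\exp(c\min\{T,\sqrt D\})$.*
2. *If $b\theta^2=1$, then for every $c$ there are arbitrarily large $D,T$ and an $\epsilon\in(0,1)$ for which every $\epsilon$-accurate estimator needs $H>(DT/\epsilon)^c$.*

*Both claims hold even if $\pi_b$ is uniformly random and the parents, the sharing pattern and the laws of the sources are known.*

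Hence, for $b\ge2$, $m\ge2$ and $\psi\ge16b$, **polynomially many trajectories suffice if and only if $b\theta^2<1$.**

An example suggests why this is the threshold. Put fair signs $U_i$ on the vertices of a cycle of length $k$, and give the edge variable $Y(i)$ mean $\theta z_iU_iU_{i+1}$, for fixed signs $z_i$. Every proper subset of the edge variables is uniform. Their product, however, has mean $\theta^k\prod_iz_i$, so it carries about $\theta^{2k}$ information on a sign that is locally invisible. A graph with branching $b$ can have about $b^k$ such cycles.

The proof of Theorem 1 first replaces the private noise by erasures that retain a fraction slightly above $\theta^2$ of the variables. Below the threshold, the retained variables split into independent clusters of logarithmic size. Their laws are determined by low-order moments, and Assumption 3 transfers these moments between policies at polynomial cost. The true and fitted models may have different sharing patterns whose union percolates. Symmetrizing the divergence lets us treat the two patterns separately.

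The proof of Theorem 2 builds a graph that stores one sign in its long cycles. The target policy opens all edges and is rewarded according to that sign. The behavior policy covers every small configuration but almost never opens a long cycle.

Importance sampling needs only $O(2^T/\epsilon^2)$ trajectories under uniform binary actions. Above the threshold, for $D\ge T^2$, factored structure therefore improves the worst-case exponent by at most a constant factor.

## 5. Discussion

Both theorems apply to subsampled logs. Take an ordinary FMDP with $|f_i|\le\theta$, in-degree at most $k\ge2$ and out-degree at most $\Delta\ge2$. Repeat each action twice and record every second state. The random numbers of the skipped step are sources with $b=(k-1)(\Delta-1)$, and there are at most $k^2$ parents. Theorem 1 thus applies when $(k-1)(\Delta-1)\theta^2<1$.

In the other direction, Remark 1 shows that discarding every second state of an ordinary FMDP can make evaluation exponentially hard. Remark 2 shows that superpolynomial hardness persists when the reward is a single state variable.

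Our results concern sample complexity. Algorithm 1 searches over a model class, and we do not know an efficient implementation. We have not optimized the exponent $c$, and we do not know whether $\sqrt D$ in Theorem 2 can be replaced by $D$. We treat only binary state variables.

## A. List of Notations

| Notation | Meaning |
|---|---|
| $D,A,T,H$ | Numbers of variables, actions, steps and trajectories |
| $\Phi_i,N_i$ | Parents and sources of variable $i$ |
| $m,b,\theta,\psi$ | Bounds on parents, branching, signal and policy mismatch |
| $\mu_C$ | Conditional mean of $\prod_{i\in C}Y(i)$ |
| $P_S$ | Marginal of $P$ on the coordinates $S$ |
| $\mathrm{KL},\mathrm{TV}$ | Relative entropy and total variation distance |
| $\mathbb E_d$ | Average over $(x,a)\sim d$; distances between kernels are taken at $(x,a)$ |

## B. Proof of Theorem 1 & Supporting Lemmas

Assume $b\theta^2<1$ and set
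$$\theta_1^2=\tfrac12(\theta^2+1/b),\qquad r=b\theta_1^2<1,\qquad \kappa=r-1-\ln r,\qquad \lambda=\ln\frac2{1-\theta/\theta_1}.$$
Then $\theta<\theta_1<1$, $1/\theta_1\le\sqrt{2b}$, and $\kappa\ge(1-r)^2/2=(1-b\theta^2)^2/8$. Write $\Gamma=1+\sqrt{2b}$.

### B.1 Replacing Noise by Erasures

**Lemma 1** (Polyanskiy & Wu, 2017). *Let $\tilde P,\tilde P'$ be positive distributions on $\{\pm1\}^I$. Obtain $P,P'$ by flipping each coordinate independently with probability $(1-\theta_1)/2$. Let $S$ contain each $i\in I$ independently with probability $\theta_1^2$. Then*
$$\mathrm{KL}(P\|P')\le\mathbb E_S\,\mathrm{KL}(\tilde P_S\|\tilde P'_S).$$

*Proof.* Replace the flips by erasures one coordinate at a time. Let $V$ be the input bit at the current coordinate, $V'$ its noisy copy, and $W$ all the other outputs. Write $\mathrm{KL}(\cdot)$ for the divergence between the two laws of a random variable.

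On one bit, the flip contracts divergence by $\theta_1^2$ (Ahlswede & Gács, 1976). Applying this conditionally on $W$ and using the chain rule gives
$$\mathrm{KL}(W,V')\le(1-\theta_1^2)\,\mathrm{KL}(W)+\theta_1^2\,\mathrm{KL}(W,V).$$
The right side is the divergence when $V$ is revealed with probability $\theta_1^2$ and erased otherwise. ∎

### B.2 From Local Moments to Total Variation

**Lemma 2.** *Let $P,P'$ be kernels to $\{\pm1\}^I$ as in Definition 1, possibly with different sources. Suppose that both satisfy Assumption 1 and have $|f_i|\le\theta$ for all $i\in I$. Let $d$ be a distribution with $\mathbb E_d|\mu_C-\mu'_C|\le\xi$ for all $C\subseteq I$ of size at most $s$. Then*
$$\mathbb E_d\,\mathrm{KL}(P\|P')\le2\lambda|I|\big(\Gamma^s\xi+3e^{-\kappa s}\big).$$

*Proof.* Let $\tilde P,\tilde P'$ be the kernels with means $f_i/\theta_1$ and $f'_i/\theta_1$. The flips of Lemma 1 turn them into $P,P'$. Every marginal satisfies
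$$-\lambda|C|\le\ln\tilde P_C\le0,\tag{1}$$
and the same holds for $\tilde P'$.

Fix $S$ and $(x,a)$. Join two variables of $S$ if they read a common source in $P$, and let $C(i)$ be the component of $i$. Define $C'(i)$ from $P'$ in the same way. Different components read disjoint sets of sources, so each of $\tilde P_S,\tilde P'_S$ is a product over its own components.

Adding the reverse divergence gives
$$\mathrm{KL}(\tilde P_S\|\tilde P'_S)\le(\mathbb E_{\tilde P}-\mathbb E_{\tilde P'})\ln\tilde P_S+(\mathbb E_{\tilde P'}-\mathbb E_{\tilde P})\ln\tilde P'_S .$$
Split each logarithm over its components. With $t(C)=\mathrm{TV}(\tilde P_C,\tilde P'_C)$, inequality (1) yields
$$\mathrm{KL}(\tilde P_S\|\tilde P'_S)\le\lambda\sum_{i\in S}\big[t(C(i))+t(C'(i))\big].\tag{2}$$

*Small components.* The moment of $\tilde P$ on a set $J$ is $\theta_1^{-|J|}\mu_J$. For $|C|\le s$, Fourier inversion therefore gives
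$$\mathbb E_d\,t(C)\le\sum_{J\subseteq C}\theta_1^{-|J|}\xi\le\Gamma^s\xi .$$

*Large components.* Given $i\in S$, explore $C(i)$ by repeatedly taking a discovered variable and testing its untested neighbors for membership in $S$. The root has at most $2b$ neighbors. If a later variable was discovered through source $u$, all readers of $u$ have been tested by the time it is processed. It therefore has at most $b$ untested neighbors.

If $|C(i)|>s$, processing the first $s$ variables produces at least $s$ successes in at most $b(s+1)$ tests. Applying Markov's inequality to $r^{-\mathrm{Bin}}$,
$$\Pr\big[\mathrm{Bin}(b(s+1),\theta_1^2)\ge s\big]\le r^se^{(1-r)(s+1)}\le3e^{-\kappa s}.$$

The same bounds hold for $C'(i)$. The components do not depend on $(x,a)$, and $t\le1$. Average (2) over $d$ and $S$, and apply Lemma 1. ∎

The next lemma allows the two models to disagree about which variables are noisy.

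**Lemma 3.** *Suppose that $P,P'\in\mathcal M$ satisfy $\mathbb E_d|\mu_C-\mu'_C|\le\xi$ for all $|C|\le s$, where $s\ge1$. Then*
$$\mathbb E_d\,\mathrm{TV}(P,P')\le3\eta+D\xi,\qquad\text{where }\eta=\sqrt{\lambda D\big(\Gamma^s(s+1)\xi+3e^{-\kappa s}\big)}.$$

*Proof.* Let $\mathcal N,\mathcal N'$ be the sets of variables that read a source in $P,P'$, and let $I=\mathcal N\cap\mathcal N'$. Set $Q=P_I\otimes\bigotimes_{i\notin I}P_i$, and define $Q'$ likewise. Lemma 2 on $I$, with Pinsker's and Jensen's inequalities, gives $\mathbb E_d\mathrm{TV}(Q,Q')\le\eta+D\xi$.

Both $P$ and $Q$ have the same independent factors outside $\mathcal N$, so $\mathrm{TV}(P,Q)=\mathrm{TV}(P_{\mathcal N},Q_{\mathcal N})$. Both of these marginals satisfy the structural hypotheses of Lemma 2.

Let $C\subseteq\mathcal N$ have size at most $s$. Its moment under $Q$ is $\mu_{C\cap I}\prod_{i\in C\setminus I}\mu_i$. Since $C\setminus I$ avoids $\mathcal N'$, we also have $\mu'_C=\mu'_{C\cap I}\prod_{i\in C\setminus I}\mu'_i$. These products have at most $s$ nontrivial factors, each bounded by one, so they differ by at most $s\xi$ on average. The moments of $P$ and $Q$ on $C$ thus differ by at most $(s+1)\xi$ on average.

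Lemma 2 now gives $\mathbb E_d\mathrm{TV}(P,Q)\le\eta$. By symmetry $\mathbb E_d\mathrm{TV}(P',Q')\le\eta$, and the triangle inequality finishes the proof. ∎

### B.3 Bounding the Number of Trajectories

**Lemma 4.** *Suppose that*
$$H\ge\frac8{\tau^2}\ln\frac{4A(2D+1)^{(2m+1)s}}\delta.$$
*With probability at least $1-\delta$, the moments $\hat\mu$ of $\hat M$ satisfy*
$$\mathbb E_{d^\pi}|\mu_C-\hat\mu_C|\le4A\psi(2\psi)^{2ms}\tau$$
*for all $|C|\le s$ and all $\pi$ satisfying Assumption 3.*

*Proof.* The sampled transitions are independent, and $(X_h,a_h)\sim d^{\pi_b}$. Each residual of the true model is an average of centered variables in $[-2,2]$. There are at most $A(2D+1)^{(2m+1)s}$ residuals. By Hoeffding's inequality, with probability at least $1-\delta$ they all lie in $[-\tau,\tau]$, and the empirical frequency of each cell with $|B|\le2ms$ is within $\tau$ of its probability. In particular, Step 3 finds a model.

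Fix $C$, and let $B$ be the union of its parent sets in the two models, so that $|B|\le2ms$. On a cell $(B,v,a)$, the difference $\mu_C-\hat\mu_C$ is a constant $\zeta$ with $|\zeta|\le2$. Subtracting the two residuals shows that $|\zeta|$ times the empirical frequency is at most $2\tau$. Hence $d^{\pi_b}(B,v,a)|\zeta|\le4\tau$. Apply Assumption 3 and sum over the $A2^{|B|}$ cells. ∎

### B.4 Proof of Theorem 1

Choose
$$s=\Big\lceil\frac1\kappa\ln\frac{216\lambda DT^2}{\epsilon^2}\Big\rceil,\qquad \xi=\frac{\epsilon^2}{72\lambda DT^2(s+1)\Gamma^s},\qquad \tau=\frac{\xi}{4A\psi(2\psi)^{2ms}}.$$
Then $\eta\le\epsilon/(6T)$ and $D\xi\le\epsilon/(2T)$. On the event of Lemma 4, Lemma 3 gives $\mathbb E_{d^\pi}\mathrm{TV}(P,\hat P)\le\epsilon/T$ for every covered $\pi$.

Run $\pi$ in both models, coupling each transition optimally while the trajectories agree. They separate with probability at most $T\,\mathbb E_{d^\pi}\mathrm{TV}(P,\hat P)\le\epsilon$. The values therefore differ by at most $\epsilon T$.

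Finally, $s\le2\kappa^{-1}\ln(DT/\epsilon)+O(1)$. Substituting $s$ and $\tau$ into Lemma 4 gives the stated $H$. ∎

## C. Proof of Theorem 2 & Supporting Lemmas

Graphs in this appendix may have parallel edges.

### C.1 A Graph with Many Paths

**Lemma 5.** *For $b,g\ge2$, there is a finite graph of degree at most $b+1$ with two terminals of degree one, such that:*

- *the terminals are at distance at least $\ell=\lceil\sqrt g/2\rceil$;*
- *they are joined by a family of $q\ge b^{g-2}/(100g^3)$ simple paths of length $g$.*

*Proof.* Take $b+1$ independent uniform perfect matchings on $n_0=g^2+g$ points, one for each color. Orient each edge and give it an independent fair sign $\sigma$. Form a graph on $[n_0]\times\mathbb Z$ in which an edge $x\to y$ joins $(x,h)$ to $(y,h+\sigma)$ for every $h$.

There are $b^{g-1}$ color sequences of length $g$ that start with color 1 and never use a color twice in a row. Each defines a walk from $(1,0)$. Expose the matchings along one such walk. If its projection to $[n_0]$ has been simple so far, step $i$ uses an unexposed edge, and it hits an earlier point with probability at most $(i-1)/(n_0-1)$. The projection is therefore simple with probability at least $1/2$.

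Given this, the final height $h$ is a sum of $g$ independent signs. Since $\mathbb Eh^4\le3g^2$, the Paley–Zygmund inequality gives $|h|\ge\sqrt g/2$ with probability at least $3/16$.

Some outcome thus has at least $3b^{g-1}/32$ simple walks with $|h|\ge\sqrt g/2$. There are at most $n_0(g+1)(b+1)$ choices of endpoint and last color. Keep the walks with the most common choice, and take their union. Their number is at least $b^{g-2}/(100g^3)$. They share their first and last edges, so the terminals have degree one. Every edge changes the height by one, which gives the distance bound. ∎

### C.2 Storing a Sign in Long Cycles

Put
$$\Lambda=\theta^{-2g},\qquad\beta=\Lambda/q\le100b^2g^3(b\theta^2)^{-g}.\tag{3}$$
Join $L\ge4$ copies of the graph of Lemma 5 in a ring $G_0$, identifying consecutive terminals. Let $e_0$ be the first edge of the first copy, and set
$$K=L\ell,\qquad w=\Big\lceil10\Lambda^2L\Big(g+\sum_{j=1}^L\beta^j\Big)\Big\rceil.$$

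A *lift* $G$ replaces each vertex of $G_0$ by $w$ vertices, and each edge by a perfect matching between the corresponding sets. Its degree is at most $b+1$. Edges above $e_0$ are *marked*. A cycle is *twisted* if it has an odd number of marked edges.

Every twisted cycle has at least $K$ edges. Indeed, the edges that its projection uses an odd number of times form a subgraph of $G_0$ with even degrees that contains $e_0$. This subgraph contains a simple cycle through $e_0$, which must cross all $L$ copies from terminal to terminal.

For $z\in\{\pm1\}$, let $z_e=z$ on marked edges and $z_e=1$ elsewhere. Let $P_z$ be the law of
$$Y_e=z_eU_uU_vZ_e,\qquad e=uv\in E(G),$$
where the $U_u$ are fair signs, the $Z_e$ are signs with mean $\theta$, and all are independent.

**Lemma 6.** *Some lift satisfies $\omega:=\mathrm{TV}(P_+,P_-)\ge(9/8+2\beta^L)^{-1}$.*

*Proof.* Choose the matchings independently and uniformly. Selecting one of the $q$ paths in each copy gives $q^L$ simple cycles $\gamma$ of length $gL$ in $G_0$. Let $F$ be the sum of $\prod_{e\in c}Y_e$ over all cycles $c$ of $G$ that project bijectively onto such a $\gamma$. Each $c$ has one marked edge, so
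$$F=zF_0,\qquad F_0=\sum_c\prod_{e\in c}Z_e.$$

A candidate for $c$ is a labeling of the vertices of $\gamma$ by $[w]$. There are $w^{gL}$ labelings, and each is present in $G$ with probability $w^{-gL}$. Hence $\mathbb EF_0=(q\theta^g)^L$.

*The second moment.* The ratio $\mathbb EF_0^2/(\mathbb EF_0)^2$ is the average, over two independent uniform labeled cycles $\gamma,\gamma'$, of a product over their common edges in $G_0$. The factor of a common edge is

- $w\theta^{-2}$ if the labels agree at both ends;
- $w/(w-1)$ if they differ at both ends;
- $0$ otherwise.

If $\gamma=\gamma'$, averaging over labels gives $\Lambda^L+1$. This case has probability $q^{-L}$, so it contributes at most $2\beta^L$.

If $\gamma\ne\gamma'$, the common edges form vertex-disjoint paths, which we call segments. On a segment with $k$ edges, the labels must agree everywhere or differ everywhere. Averaging over them gives the factor
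$$\theta^{-2k}/w+1-1/w\le1+\theta^{-2k}/w.$$
A segment that crosses no copy completely has fewer than $2g$ edges. There are at most $gL$ such segments, and together they contribute at most $\exp(gL\Lambda^2/w)$.

Any other segment completely crosses a cyclic interval $J$ of copies and has at most $(|J|+2)g$ edges. Different segments have disjoint intervals, and $\gamma,\gamma'$ choose the same paths throughout each interval. The product over these segments is therefore at most
$$\sum_{\mathcal J}\ \prod_{J\in\mathcal J}\frac{\Lambda^{|J|+2}}w\,\mathbf 1\{\gamma=\gamma'\text{ on }J\},$$
where $\mathcal J$ ranges over families of disjoint intervals. The paths agree in each copy independently with probability $1/q$. The expectation of this sum is thus at most
$$\prod_J\Big(1+\frac{\Lambda^2\beta^{|J|}}w\Big)\le\exp\Big(\frac{\Lambda^2L}w\sum_{j=1}^L\beta^j\Big).$$
By the choice of $w$,
$$\frac{\mathbb EF_0^2}{(\mathbb EF_0)^2}\le e^{1/10}+2\beta^L\le\frac98+2\beta^L.\tag{4}$$

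*The distance.* By Cauchy–Schwarz,
$$2\,\mathbb EF_0=\mathbb E_G\sum_yF(y)\big(P_+(y)-P_-(y)\big)\le\sqrt{2\,\mathbb EF_0^2}\ \sqrt{2\,\mathbb E_G\mathrm{TV}(P_+,P_-)}.$$
With (4), this proves the bound on average over lifts, and hence for some lift. ∎

### C.3 Hiding the Sign from the Behavior Policy

Fix a lift from Lemma 6, with vertex set $V$. Set $p=1/(16b)$ and $n=64b^2K$, and let $T\ge2K+2$. We define two models $M_z$ with actions $\{0,1\}$. We call the value $+1$ *on*, and all variables start off. There are three groups of variables.

- **Lock.** There are $K$ layers of $n$ bits. Each bit in layer $j\ge2$ has two parents in layer $j-1$, and bits in layer 1 have none. If $a=1$ and all its parents are on, the bit is on at the next step. Otherwise it is on with probability $p$.
- **Edges.** The sources are fair signs $U_u$ for $u\in V$. Each edge $e=uv$ is a variable that reads $U_u,U_v$ and has one parent in layer $K$. The edge is *open* if $a=1$ and this parent is on. Its next value has mean $\theta z_eU_uU_v$ if it is open, and mean zero otherwise.
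- **Clock.** There are $K+1$ deterministic bits. The first is on from time 1, and each other bit copies its predecessor.

The reward is 1 if the last clock bit is on and the edge variables lie in $\{P_+>P_-\}$, and 0 otherwise. The behavior policy is uniform, and the target always plays 1.

Assumptions 1 and 2 hold by construction, with $m=2$. For Assumption 3, fix $t\ge1$. Given $a_{t-1}=0$, the lock and edge variables are independent, and each takes either value with probability at least $p$. So every cell consistent with the clock at time $t$ has behavior probability at least $p^{|B|}/4\ge(16b)^{-|B|-1}$. At $t=0$ the ratio between the policies is at most 2. Summing over $t$ gives Assumption 3 with $\psi=16b$.

Under the target, layer $j$ is entirely on from time $j$. The edge variables thus have law $P_z$ from time $K+1$, which is when the last clock bit turns on. For any choice of parents,
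$$\nu^\pi(M_+)-\nu^\pi(M_-)=(T-K-1)\,\omega\ge T\omega/2.\tag{5}$$

**Lemma 7.** *If $|V|\le2^{K-1}$, the parents can be chosen so that the laws of a behavior trajectory in $M_+$ and $M_-$ are within $3T2^{-K}$ in total variation.*

*Proof.* Suppose that the open edges contain no twisted cycle. Then there are vertex signs $\sigma_u$ such that, on open edges, $\sigma_u\sigma_v=-1$ exactly when $uv$ is marked. The substitution $U_u\mapsto\sigma_uU_u$ shows that the next state has the same law in both models. It is therefore enough to bound the probability that a twisted cycle is ever open.

Choose all parents independently and uniformly from the prescribed layers, and include this choice in the probabilities below. Call a layer *low* if at most a fraction $4p$ of its bits are on.

Condition on the actions and on the whole history of the layers before $j$. These are independent of the parents of layer $j$. Suppose that $a_t=0$, or that $j\ge2$ and layer $j-1$ is low at time $t$. The bits of layer $j$ at time $t+1$ are then independent, and each is on with probability at most $p+16p^2\le2p$. By Hoeffding's inequality, that layer fails to be low with probability at most $e^{-8np^2}=e^{-2K}$.

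Now fix $t$ and follow the pairs (layer $K-i$, time $t-i$) backward. If $t<K$, we reach time 0, where every layer is low. If $t\ge K$, we reach a layer produced by action 0, except with probability $2^{-K}$. A union bound forward along these pairs shows that layer $K$ is low at time $t$, except with probability at most $2^{-K}+Ke^{-2K}\le2\cdot2^{-K}$.

Given a low layer $K$, the edges are open independently, each with probability at most $1/(4b)$, because their parents are chosen independently. A twisted cycle contains a walk with $K$ distinct edges, and there are at most $2|V|b^K$ such walks. Some twisted cycle is therefore open with probability at most $2|V|4^{-K}\le2^{-K}$.

Sum over $t<T$, and fix parents that do at least as well as the average. ∎

### C.4 Proof of Theorem 2

Suppose that $\epsilon<\omega/4$ and $|V|\le2^{K-1}$. By (5), an $\epsilon$-accurate estimator identifies $z$ with probability at least $2/3$ in each model. The two laws of the data must then be at distance at least $1/3$. By Lemma 7 their distance is at most $3HT2^{-K}$, so
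$$HT\ge2^K/9.\tag{6}$$

**Case 1 ($b\theta^2>1$).** By (3), we can fix $g$ with $\beta\le1/2$. Then $w=O(L)$ and $\omega\ge2/3$, so $\epsilon=1/8$ is allowed. The model has $O(L^2)$ variables and sources, and $|V|\le2^{K-1}$ for large $L$. Given $D$ and $T$, take the largest $L$ that fits and pad the state with constant variables. Then $K=\Theta(\min\{T,\sqrt D\})$, and (6) proves the claim.

**Case 2 ($b\theta^2=1$).** Now $\beta\le\beta_0:=100b^2g^3$. Given $c\ge1$, fix $g$ so large that $2^\ell>\beta_0^{3c}$. This is possible because $\ell\ge\sqrt g/2$.

Lemma 6 gives $\omega\ge\beta_0^{-L}/4$, so we may take $\epsilon=\beta_0^{-L}/20$ and $T=2K+2$. Both $D$ and $|V|$ are $O(L^3\beta_0^L)$. For large $L$ we therefore have $|V|\le2^{K-1}$ and $DT/\epsilon\le\beta_0^{3L}$. By (6), again for large $L$,
$$H\ge\frac{2^{\ell L}}{9T}>\beta_0^{3cL}\ge(DT/\epsilon)^c.\qquad∎$$

**Remark 1 (Subsampled logs).** Make the sources into state variables that are redrawn as fair coins. Then $M_z$ is an ordinary FMDP with at most three parents per variable, and Assumption 3 still holds. Suppose the log keeps all actions, but keeps states and rewards only at even times. The coins read by the logged edge variables are then unrecorded, and the recorded coins are independent of the rest of the log. So (6) still applies.

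**Remark 2 (A one-bit reward).** In Case 1, the ratio in (4) is at most $5/4$. By Chebyshev's inequality, some lift has $\Pr[F_0\le0]\le1/4$, so the event $\{F>0\}$ separates $P_+$ from $P_-$ by at least $1/2$.

The statistic $F$ is the trace of a product of $L$ matrices of size $w\times w$, one for each copy. It therefore has a layered circuit of fan-in two and size polynomial in $K$. Add its gates as variables that compute under action 1 and are fair coins under action 0. Extend the clock by the depth of the circuit, let $T$ be twice the total delay, and reward one final gate, the conjunction of the output and the clock.

The gates preserve Assumption 3 and add no information about $z$, since their transitions are the same in both models. Thus (6) holds for a small constant $\epsilon$ with a one-bit reward, where $D$ and $T$ are polynomial in $K$.
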